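# Learning Local Monotone Trends with CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, in every box of the input space, the regression function has Pearson correlation at least $\rho$ with some monotone function of one coordinate. We determine how fast greedy regression trees learn such a function. Pruned CART has error $O((\log(nd)/n)^{c\rho^4})$ for every input distribution, and the fourth power cannot be improved. The best exponent available to a tree is of order $\rho^2$, so CART loses a square. The loss comes from the weight that its criterion gives to unbalanced splits. If the product of the daughter proportions is raised to any power $\beta\in(0,1)$, the exponent becomes of order $\rho^2$. For any $\beta>1$ and small enough $\rho$, the worst-case exponent is zero. The main tool is a comparison inequality between decision stumps and monotone functions that has no logarithmic factor.

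## 1 Introduction

A regression tree grown with CART [3] fits one decision stump in each node, so its progress depends on how much of the local signal a stump can capture. Klusowski [10] showed that a stump captures nearly as much as any monotone function of one coordinate. In a node with $N$ observations, the best stump attains at least a fraction $1/(1+\log 2N)$ of the squared correlation of the best monotone fit. From this, and an assumption on node sizes, he derived a noiseless rate of order $(\log\log n/\log n)^{\hat\rho^2}$ in fixed dimension. Here $\hat\rho$ is the smallest monotone correlation among the nodes of the tree.

Polynomial rates are known under the *sufficient impurity decrease* (SID) condition of Chi et al. [4], which requires a well-correlated stump in every box. Mazumder and Wang [12] sharpened these rates, and Xu, Cai and Tan [15] obtained pointwise minimax rates under further structural conditions. Without SID, the general guarantee for additive models of bounded variation is of order $1/\log n$ [11]. A monotone trend is a weaker requirement than SID, which can fail even for a monotone function of one variable. This leads to our question.

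> *If every box contains a monotone trend of strength $\rho$, how fast does CART learn?*

We answer it for the family of splitting criteria
$$
\big(\hat P(\mathrm t_L)\hat P(\mathrm t_R)\big)^{\beta}\,\big(\overline Y_{\mathrm t_L}-\overline Y_{\mathrm t_R}\big)^2,\qquad \beta>0. \tag{1}
$$
CART is the case $\beta=1$. Values $\beta>1$ discourage splits near the edge of a node. They were proposed in [3, Section 11.8] and studied in [9, Section 11.1], and $\beta=2$ is the covariance rule of [16]. Values $\beta<1$ encourage such splits, as Quinlan's gain ratio does [13]. We prove that the worst-case exponent $\gamma$ in the rate $n^{-\gamma}$ behaves as follows.

| Criterion | Worst-case exponent |
|---|---|
| $0<\beta<1$ | $\Theta_\beta(\rho^2)$, the best order for a tree with at most $n$ leaves |
| $\beta=1$ (CART) | $\Theta(\rho^4)$ |
| $\beta>1$ | $0$, for all sufficiently small $\rho$ |

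Thus $\beta=1$ is the largest weight that keeps a polynomial guarantee for every $\rho>0$. This gives quantitative support to Ishwaran's argument that end cuts can be useful [6].

The difficulty at $\beta=1$ is that a trend can be spread over many quantile scales, so that no single stump sees much of it. We cut off the far tail of such a trend and apply the hypothesis again in the smaller box. If all stumps are weak, this can be repeated indefinitely, each time removing a fixed amount of variance, which is impossible. Our lower bound uses a model in which each such cut exposes a new trend at the next scale.

### 1.1 Learning setting

The data are $n\ge2$ independent copies of $(\mathbf X,Y)\in[0,1]^d\times[0,1]$. The distribution $P$ of $\mathbf X$ is arbitrary. Put $f(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x]$. For a predictor $g$, write
$$
\overline{\mathrm{err}}(g)=\frac1n\sum_i(Y_i-g(\mathbf X_i))^2,\qquad \mathcal E(g)=\int(g-f)^2\,dP .
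$$
A *box* is a product of intervals that has positive probability. Half-spaces are always axis-parallel. Given $\mathbf X\in\mathrm t$, let $\mu(\mathrm t)$ and $v(\mathrm t)$ be the mean and variance of $f(\mathbf X)$, and let
$$
m(\mathrm t)=\mathbb E\big[\,|f(\mathbf X)-\mu(\mathrm t)|\;\big|\;\mathbf X\in \mathrm t\big].
$$
Note that $m^2\le v\le m\le 1/2$. For a class $\mathcal G$ of univariate functions, define
$$
\rho_{\mathcal G}=\inf_{\mathrm t:\,v(\mathrm t)>0}\ \sup_{g\in\mathcal G,\ j\le d}\big|\rho\big(g(X_j),f(\mathbf X)\mid \mathbf X\in\mathrm t\big)\big| ,
$$
where $\rho(\cdot,\cdot\mid\cdot)$ is conditional Pearson correlation. Correlation with a constant is taken to be zero, and an empty infimum is one.

We use the class $\mathcal H$ of stumps and the class $\mathcal M$ of monotone functions. The resulting quantities are population analogues of those in [10], with all boxes in place of the nodes of a fitted tree. SID is exactly the condition $\rho_{\mathcal H}>0$.

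The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters. We have not tried to optimize constants. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 Growing the tree

A split divides a node $\mathrm t$ into $\mathrm t_L=\mathrm t\cap\{X_j\le s\}$ and $\mathrm t_R=\mathrm t\cap\{X_j>s\}$. Its empirical score $\hat S_\beta$ is (1), where $\hat P$ is the proportion of the node's observations in a daughter and $\overline Y$ is their mean response. Its population score is
$$
S_\beta=(p(1-p))^\beta\big(\mu(\mathrm t_L)-\mu(\mathrm t_R)\big)^2,\qquad p=P(\mathrm t_L)/P(\mathrm t).
$$
A score is zero if a daughter has no mass under the relevant measure. Let $S^*_\beta(\mathrm t)$ be the supremum of $S_\beta$ over all splits of $\mathrm t$.

The tree $T_{\max}$ is grown by maximizing $\hat S_\beta$ in each node, for as long as the maximum is positive. Ties are broken arbitrarily, including the position of a threshold between observations. The predictor $\hat Y(T)$ outputs the sample mean in each leaf of $T$.

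### 2.2 Pruning the tree

Let $\hat T$ minimize $\overline{\mathrm{err}}(\hat Y(T))+\alpha|T|$ over the pruned subtrees $T\preceq T_{\max}$, where $|T|$ is the number of leaves. The following oracle inequality is of a standard type; compare [10, 11].

**Lemma 1.** *There is a universal $C_0$ such that, if $\alpha\ge C_0\log(nd)/n$, then with probability at least $1-1/n$,*
$$
\mathcal E(\hat Y(\hat T))\le 2\min_{T\preceq T_{\max}}\big\{\overline{\mathrm{err}}(\hat Y(T))-\overline{\mathrm{err}}(f)+\alpha|T|\big\}.
$$

## 3 Bounding the Approximation Error

### 3.1 A comparison inequality without the logarithm

The ratio $S_1^*/v$ cannot be bounded below in terms of $\rho_{\mathcal M}$. If $X$ is uniform on $[1/N,1]$, then $X^{-1/2}$ has variance of order $\log N$, while every stump has score $O(1)$. A bounded monotone function containing an affine copy of this example for every $N$ therefore has $\rho_{\mathcal M}=1$ and $\rho_{\mathcal H}=0$.

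The logarithm disappears when the variance is replaced by the squared mean absolute deviation. Define
$$
\lambda_\beta=\begin{cases}(1-\beta)^2\rho_{\mathcal M}^2/8,&0<\beta<1,\\ 10^{-4}\rho_{\mathcal M}^4,&\beta=1.\end{cases}
$$

**Theorem 1.** *For $0<\beta\le1$ and every box $\mathrm t$, we have $S_\beta^*(\mathrm t)\ge\lambda_\beta\, m(\mathrm t)^2$.*

For $\beta<1$, the proof averages over split points, as in [10]. For $\beta=1$, it uses the monotone trends in a sequence of sub-boxes of $\mathrm t$.

### 3.2 Approximation error and absolute deviation

Theorem 1 does not make the variance contract at each level, because $m^2$ can be much smaller than $v$. We instead track a concave function of the node distribution, in the spirit of the square-root impurity of Kearns and Mansour [8].

**Lemma 2.** *Let $\beta,\lambda\in(0,1]$. Suppose the split at every internal node $\mathrm t$ of a finite tree has $S_\beta\ge\lambda m(\mathrm t)^2>0$. Then, for every $\tau>0$,*
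$$
\sum_{\text{leaves }\mathrm t:\ P(\mathrm t)\le\tau}P(\mathrm t)v(\mathrm t)\le 2\tau^{\beta\lambda/1200}.
$$

The splits are not required to be balanced.

## 4 Main Results

### 4.1 Finite sample rates

**Theorem 2.** *Let $0<\beta\le1$ and $\alpha\ge C_0\log(nd)/n$. With probability at least $1-3/n$,*
$$
\mathcal E(\hat Y(\hat T))\le C_\beta\,\alpha^{\beta^2\lambda_\beta/48000}.
$$
*In particular, at $\alpha=C_0\log(nd)/n$, pruned CART has error at most $C(\log(nd)/n)^{c\rho_{\mathcal M}^4}$.*

The procedure does not use $\rho_{\mathcal M}$. The theorem allows noise and needs no condition on smoothness, densities or node sizes.

### 4.2 Sparse additive models

**Corollary 1.** *Suppose $f$ is a sum of $d_0$ monotone functions of distinct coordinates. Assume one of the following.*

1. *$P$ has a density with values in $[1/B,B]$ with respect to some product probability measure.*
2. *All components are nondecreasing, and $P$ has a density $\pi$ satisfying $\pi(\mathbf x\wedge\mathbf x')\pi(\mathbf x\vee\mathbf x')\ge\pi(\mathbf x)\pi(\mathbf x')$. In this case put $B=1$.*

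*Then $\rho_{\mathcal M}^2\ge1/(B^2d_0)$. The exponent in Theorem 2 is therefore at least $c/(B^4d_0^2)$ for CART, and at least $c_\beta/(B^2d_0)$ for $\beta<1$.*

The components may be flat, singular or discontinuous. By comparison, the monotone example in [12] has derivatives bounded above and away from zero. The second case also permits arbitrarily strong positive dependence among the inputs.

### 4.3 Sharpness of the exponents

**Theorem 3.** *The following statements hold with $d=5$ and $Y=f(\mathbf X)$.*

*(a) Let $\beta=1$. For every sufficiently small $\rho>0$, there is a distribution with $\rho_{\mathcal M}\ge\rho$ such that, for all large $n$, with probability at least $1-1/n$,*
$$
\min_{T\preceq T_{\max}}\mathcal E(\hat Y(T))\ge n^{-C\rho^4}.
$$

*(b) Let $\beta>1$. There is $\rho_\beta>0$ with the following property. For every $\gamma>0$, there is a distribution with $\rho_{\mathcal H}\ge\rho_\beta$ for which the same conclusion holds with $n^{-\gamma}$ on the right.*

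The distributions do not depend on $n$, and the bounds cover every pruning or stopping rule. On the distribution in (a), the rule $\beta=1/2$ has error $O(n^{-c\rho^2})$ with high probability. Part (b) shows that any weight $\beta>1$ destroys the uniform polynomial guarantee even under SID.

Take $\alpha=C_0\log(nd)/n$. Let $\gamma_\beta(\rho)$ be the supremum of all $\gamma\ge0$ such that $\mathcal E(\hat Y(\hat T))=O_P(n^{-\gamma})$ for every fixed distribution, in any dimension, with $\rho_{\mathcal M}\ge\rho$.

**Corollary 2.** *For $0<\rho\le1$,*
$$
c_\beta\rho^2\le\gamma_\beta(\rho)\le4\rho^2\quad(0<\beta<1),\qquad\qquad c\rho^4\le\gamma_1(\rho)\le C\rho^4 .
$$
*For $\beta>1$ and $\rho\le\rho_\beta$, we have $\gamma_\beta(\rho)=0$.*

## 5 Conclusion

Local monotone trends suffice for CART to converge at a polynomial rate, with worst-case exponent of order $\rho^4$. Giving unbalanced splits slightly more weight recovers the optimal order $\rho^2$ at the same computational cost.

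These are worst-case statements. The examples in Theorem 3 have dependent, partly discrete inputs and are not additive. We do not know whether the factor $d_0^2$ in Corollary 1 is necessary.

# Supplementary Material

Appendix A proves the results above. Appendix B contains three supporting lemmas. Throughout, $\nu=\log(nd)/n$ and $P_n$ is the empirical measure. We also write $P$ for the joint law of $(\mathbf X,Y)$.

## A Main Proofs

### Proof of Lemma 1

We use [5, Theorem 11.4]. For a class $\mathcal F$ of $[0,1]$-valued functions and $u,u'>0$, it gives
$$
\mathbb P\big\{\exists g\in\mathcal F:\ \mathcal E(g)\ge2(\overline{\mathrm{err}}(g)-\overline{\mathrm{err}}(f))+u+u'\big\}\le14\,\mathcal N(u'/40)\,e^{-nu/2568}.
$$
Here $\mathcal N$ is the largest empirical $L_1$ covering number of $\mathcal F$ on $n$ points.

For trees with $k$ leaves and $u'=1/n$, counting shapes, splits and rounded leaf values gives $\mathcal N\le(4d(n+1))^k(41n)^k$. Take $u=Ck\nu$ and sum over $k$. With probability at least $1-1/n$, every tree function $g$ with $k$ leaves satisfies
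$$
\mathcal E(g)\le2\big(\overline{\mathrm{err}}(g)-\overline{\mathrm{err}}(f)+C_0k\nu\big).
$$
Apply this to $\hat Y(\hat T)$ and use the definition of $\hat T$. ∎

### Proof of Theorem 1

Assume $m(\mathrm t)>0$ and $\rho_{\mathcal M}>0$. All probabilities and expectations in this proof are conditional on $\mathbf X\in\mathrm t$. By the definition of the score, every half-space $H$ satisfies
$$
\big|\mathbb E[(f-\mu(\mathrm t))1_H]\big|\le \sqrt{S^*_\beta(\mathrm t)}\;P(H)^{1-\beta/2}. \tag{A.1}
$$
Half-spaces of the forms $\{X_j<s\}$ and $\{X_j\ge s\}$ are covered by taking limits.

**The case $\beta<1$.** Fix $0<\rho<\rho_{\mathcal M}$ and take $G$ from Lemma B.1, applied to $\mathrm t$. Write $G=\int_0^\infty1\{G>y\}\,dy$. By (A.1) and $P(G>y)\le\min(1,y^{-2})$,
$$
\rho\sqrt{v(\mathrm t)/2}\le\sqrt{S_\beta^*(\mathrm t)}\Big(1+\int_1^\infty y^{\beta-2}dy\Big)\le\frac{2\sqrt{S^*_\beta(\mathrm t)}}{1-\beta}.
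$$
Let $\rho\uparrow\rho_{\mathcal M}$ and use $v\ge m^2$.

**The case $\beta=1$.** Suppose the claim fails. Choose $0<\rho<\rho_{\mathcal M}$ such that $S_1^*(\mathrm t)\le\lambda m(\mathrm t)^2$, where $\lambda=10^{-4}\rho^4$. The bounded variable $W=(f-\mu(\mathrm t))/m(\mathrm t)$ satisfies
$$
\mathbb EW=0,\qquad\mathbb E|W|=1,\qquad|\mathbb E[W1_H]|\le\sqrt{\lambda P(H)} .
$$
For a box $A\subseteq\mathrm t$, put $W_A=W-\mathbb E[W\mid A]$ and
$$
a=\mathbb E[|W|1_{A^c}],\qquad r=P(A^c),\qquad Q=\mathbb E[W_A^21_A],\qquad z=\tfrac14\exp(-100Q/\rho^2).
$$
Call $A$ *admissible* if $2a+\sqrt{\lambda r}\le z$. The box $\mathrm t$ is admissible. We show that every admissible box contains another one whose value of $Q$ is smaller by at least $\rho^2/8$. Since $Q$ is finite and nonnegative, this is a contradiction.

Let $A$ be admissible. Since $\mathbb EW=0$, we have $|\mathbb E[W\mid A]|\,P(A)\le a$. Hence
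$$
\sqrt Q\ge\mathbb E[|W_A|1_A]\ge1-2a\ge3/4,
$$
so $Q\ge1/2$. Also, for every half-space $H$,
$$
|\mathbb E[W_A1_{A\cap H}]|\le\sqrt{\lambda P(H)}+2a\le\sqrt{\lambda P(A\cap H)}+z. \tag{A.2}
$$

Take $G$ from Lemma B.1, applied to $A$, and define
$$
y_0=\frac{\rho\sqrt Q}{10z},\qquad D=A\cap\{G>y_0\},\qquad \Delta=\mathbb E[W_A^21_D],\qquad \pi(y)=P(A\cap\{G>y\}).
$$
Decompose $G=(G-y_0)_++\int_0^{y_0}1\{G>y\}\,dy$. Applying Cauchy–Schwarz to the first term and (A.2) to the second gives
$$
\rho\sqrt{Q/2}\le\sqrt\Delta+zy_0+\sqrt\lambda\int_0^{y_0}\sqrt{\pi(y)}\,dy. \tag{A.3}
$$
We have $\int_0^\infty y\pi(y)\,dy=1/2$ and $\log y_0\le101Q/\rho^2$. Cauchy–Schwarz on the range $y\ge1$ therefore yields
$$
\int_0^{y_0}\sqrt{\pi(y)}\,dy\le1+\sqrt{\tfrac12(\log y_0)_+}\le\frac{10\sqrt Q}{\rho}.
$$
Each of the last two terms in (A.3) is thus at most $\rho\sqrt Q/10$. It follows that
$$
x:=\frac{\sqrt\Delta}{\rho\sqrt Q}\ge\frac12,\qquad\text{and so}\qquad\Delta\ge\rho^2/8 .
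$$

The set $A'=A\setminus D$ is a product of intervals. Denote its parameters by primes. Since $P(D)\le y_0^{-2}$,
$$
a'\le2a+\sqrt\Delta/y_0,\qquad\sqrt{r'}\le\sqrt r+1/y_0 .
$$
Using $x\ge1/2$ and $Q\ge1/2$, we obtain
$$
2a'+\sqrt{\lambda r'}\le z(3+20x)\le z(1+48x^2)\le z\,e^{100\Delta/\rho^2}=\tfrac14e^{-100(Q-\Delta)/\rho^2}.
$$
In particular $a'\le1/8$, so $P(A')>0$. Finally, $Q'\le\mathbb E[W_A^21_{A'}]=Q-\Delta$. Thus $A'$ is admissible and $Q'\le Q-\rho^2/8$. ∎

### Proof of Lemma 2

Define
$$
\phi_\pm(\mathrm t,y)=\mathbb E[(f-y)_\pm\mid\mathbf X\in\mathrm t],\qquad\Phi(\mathrm t)=\min_{y\in[0,1]}\Big\{\sqrt{\phi_+(\mathrm t,y)}+\sqrt{\phi_-(\mathrm t,y)}\Big\}.
$$
Taking $y=\mu(\mathrm t)$ gives $\Phi^2\le2m\le1$. Since $\mathbb E[|f-y|\mid\mathrm t]\ge m/2$ for every $y$, we also have $\Phi^2\ge m/2$.

Consider a split of $\mathrm t$ into $\mathrm t_1,\mathrm t_2$, with proportions $p_1=p\le1/2$ and $p_2=1-p$. Write $\Phi=\Phi(\mathrm t)$, fix a minimizing $y$, and put $\theta=\sqrt\lambda\,p^{-\beta/2}/8$. The hypothesis gives
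$$
|\mu(\mathrm t_1)-\mu(\mathrm t)|=(1-p)|\mu(\mathrm t_1)-\mu(\mathrm t_2)|\ge2\theta\Phi^2 .
$$
Because $\phi_+-\phi_-=\mu-y$, one of $\phi_\pm$ changes by at least $\theta\Phi^2$ between $\mathrm t$ and $\mathrm t_1$. Denote its values on $\mathrm t,\mathrm t_1,\mathrm t_2$ by $\phi,\phi_1,\phi_2$. Then $0<\phi\le\Phi^2$ and $\phi=p_1\phi_1+p_2\phi_2$. Moreover,
$$
(\sqrt{\phi_1}-\sqrt\phi)^2\ge\frac{\theta^2\Phi^2}{4(1+\theta)}.
$$
Using $1+\theta\le\frac98p^{-\beta/2}$, we get
$$
\sqrt\phi-\sum_ip_i\sqrt{\phi_i}=\frac{\sum_ip_i(\sqrt{\phi_i}-\sqrt\phi)^2}{2\sqrt\phi}\ge\frac{p\,\theta^2\Phi}{8(1+\theta)}\ge\frac{\lambda p^{1-\beta/2}}{576}\,\Phi .
$$
By concavity, the other square root does not increase on average. Therefore
$$
\sum_ip_i\Phi(\mathrm t_i)\le\Phi\exp\big(-\lambda p^{1-\beta/2}/576\big).
$$
We also have $\sum_ip_i^{1-\beta/2}\le\exp(p^{1-\beta/2})$. Let $\omega=\lambda/600$, so that $(1-\omega)\lambda/576\ge\omega$. Hölder's inequality gives
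$$
\sum_ip_i^{1-\omega\beta/2}\Phi(\mathrm t_i)^{1-\omega}\le\Big(\sum_ip_i\Phi(\mathrm t_i)\Big)^{1-\omega}\Big(\sum_ip_i^{1-\beta/2}\Big)^{\omega}\le\Phi^{1-\omega}.
$$
Thus no split increases the sum of $P(\mathrm t)^{1-\omega\beta/2}\Phi(\mathrm t)^{1-\omega}$ over the leaves. This sum is at most one at the root. Since $v\le m\le2\Phi^{1-\omega}$, the leaves with $P(\mathrm t)\le\tau$ contribute at most $2\tau^{\omega\beta/2}$ to $\sum P(\mathrm t)v(\mathrm t)$. ∎

### Proof of Theorem 2

Put $\lambda=\lambda_\beta$ and $\tau=\alpha^{\beta/20}$. The desired bound is $C_\beta\tau^{\beta\lambda/2400}$. The error never exceeds one, and $(\lambda/2)^\lambda$ is bounded away from zero. We may therefore assume that $\tau\le\lambda/2$ and that $\tau$ is smaller than a constant depending on $\beta$.

Let $M=\lceil\tau^{-4/\beta}\rceil$. Intersections of at most $M$ half-spaces have shatter coefficient at most $(2d(n+1))^M$. Apply the Vapnik–Chervonenkis inequality to their products with the sets $\{Y>y\}$, and integrate over $y$. With probability at least $1-1/n$, all such intersections $\mathrm t$ satisfy
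$$
|(P_n-P)1_{\mathrm t}|+|(P_n-P)(Y1_{\mathrm t})|\le C\sqrt{M\nu}\le C\tau^{8/\beta}. \tag{A.4}
$$
By Hoeffding's inequality, $|(P_n-P)(2Yf-f^2)|\le C\sqrt\nu$ with probability at least $1-1/n$. We work on these two events and on the event of Lemma 1.

Build $T\preceq T_{\max}$ from the root by following the split of $T_{\max}$ at every node with $P(\mathrm t)>\tau$ and $m(\mathrm t)>\tau$. Suppose fewer than $M$ splits have been made, and let $\mathrm t$ be such a node. By (A.4) and Lemma B.2, every split of $\mathrm t$ satisfies
$$
|\hat S_\beta-S_\beta|\le C_\beta\tau^{7/2}\le\tau^3/4 .
$$
Theorem 1 gives $S_\beta^*(\mathrm t)\ge\lambda m(\mathrm t)^2\ge2\tau^3$. Hence $T_{\max}$ does split $\mathrm t$, and its split has
$$
S_\beta\ge\tfrac\lambda2\,m(\mathrm t)^2\ge\tau^3 .
$$

Let $f_T$ equal $\mu(\mathrm t)$ on each current leaf. The split lowers $\mathcal E(f_T)$ by
$$
P(\mathrm t)S_1\ge P(\mathrm t)S_\beta^{1/\beta}\ge\tau^{4/\beta}.
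$$
Initially $\mathcal E(f_T)\le1/4$, so the construction stops after fewer than $M$ splits.

Every final leaf has either $v\le m\le\tau$ or probability at most $\tau$. Lemma 2, applied with $\lambda/2$, gives $\mathcal E(f_T)\le\tau+2\tau^{\beta\lambda/2400}$. Sample means minimize the training error on a given partition, so
$$
\begin{aligned}
\overline{\mathrm{err}}(\hat Y(T))-\overline{\mathrm{err}}(f)&\le\mathcal E(f_T)+(P_n-P)(f_T^2-2Yf_T)+(P_n-P)(2Yf-f^2)\\
&\le\mathcal E(f_T)+CM\tau^{8/\beta}+C\sqrt\nu\ \le\ \mathcal E(f_T)+C\tau .
\end{aligned}
$$
Also $\alpha|T|\le\alpha M\le2\tau$. Lemma 1 completes the proof. ∎

### Proof of Corollary 1

The argument follows the correlation bound for additive models in [10, Lemma A.3]. Fix a box with $v>0$. Let $\sigma_j^2$ be the conditional variances of the components, and let $\rho$ be their largest absolute correlation with $f$. Summing their covariances with $f$ gives
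$$
v\le\rho\sqrt v\sum_j\sigma_j\le\rho\Big(v\,d_0\sum_j\sigma_j^2\Big)^{1/2}.
$$
It remains to show that $\sum_j\sigma_j^2\le B^2v$.

In case 1, the quantity $\min_y\int_{\mathrm t}(g-y)^2$ changes by a factor of at most $B$ when we pass between the two measures. Under the product measure it is additive over the components. Passing to that measure and back proves the claim.

In case 2, the inequality on the density is preserved by restriction to a box. It implies that nondecreasing functions have nonnegative covariance [7], so $\sum_j\sigma_j^2\le v$. ∎

### Proof of Theorem 3

The model has three coordinates whose signal is hidden by parity, a fourth that draws the splits, and a fifth that small nodes cannot fit. Parity and weakly informative variables are familiar obstacles for greedy trees; see [1]. Here they must be arranged so that every box retains a trend. We rescale all variables to $[0,1]$ at the end. This preserves splits and correlations, and multiplies errors by a constant.

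**Step 1: the hidden signal.** Fix an integer $J$ and parameters satisfying
$$
q\in[\tfrac14,\tfrac34],\qquad 0\le\eta\le\tfrac1{2000},\qquad u_0\ge2000,\qquad1\le u_{k+1}/u_k\le2.1 .
$$
Draw a *level* $K\in\{0,\dots,J\}$ with probabilities $w_k=w_04^{-k}$. We use this formula for $w_k$ at all integers $k$. Independently, draw a row of the following table, and choose $\xi$ uniformly from the two vectors in that row.

| Probability | $\xi$ | $V$ |
|---|---|---|
| $(1-q)/2$ | $000$ or $111$ | $(1+\eta)u_K$ |
| $(1-q)/2$ | $100$ or $011$ | $-(1-\eta)u_K$ |
| $q$ | $010$ or $101$ | $1$ |

Set $X_j=K+\xi_j$ for $j=1,2,3$, and $F=\mathbb E[V\mid X_1,X_2,X_3]$.

An off-diagonal point determines its level and row. A diagonal point $(k,k,k)$ arises only from the first row, at level $k$ or $k-1$. Hence $F$, as a function of the three coordinates, does not depend on $q$.

Each $\xi_j$ is a fair bit independent of the level and the row. Therefore
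$$
\mathbb E[V\mid K=k,\ \xi_j]=q+(1-q)\eta u_k\in[0,10^{-3}u_k]. \tag{A.5}
$$
Put $e_k=w_ku_k^2$. We use two choices of parameters.

*Model I, for part (a).* For a large integer $L$, take $J=L$, $\eta=L^{-1/2}$ and $u_k=2000+2^kL^{-1/2}$. Then $e_k\ge c/L$ and $\sum_ke_k\le C$. By Lemma B.3, every proper box on which $F$ is nonconstant has a stump with squared correlation at least $c/L$.

On the full box, (A.5) gives
$$
\mathbb E[F\mid X_j]=\text{constant}+\frac{1-q}{L}\,\mathbb E[2^K\mid X_j].
$$
At $X_j=k$, the last conditional expectation equals $1$ for $k=0$, equals $0.6\cdot2^k$ for $1\le k\le L$, and equals $2^L$ for $k=L+1$. It is increasing, with bounded mean and variance at least $cL$. Since $\operatorname{Var}F\le C$, the monotone function $\mathbb E[F\mid X_1]$ has squared correlation at least $c/L$ with $F$.

For $1\le k\le L+1$, the indicator of $\{X_j\ge k\}$ has variance at least $c4^{-k}$. Its covariance with $F$ is at most $C2^{-k}/L$ in absolute value. Thus every split of the full box has
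$$
S_1\le C/L^2. \tag{A.6}
$$

*Model II, for part (b).* Fix $L\ge10$, depending only on $\beta$, with $1+1/L<4^{\beta-1}$. Take $\eta=0$ and $u_k=2000\cdot2^k(1+1/L)^{k/2}$. Condition on $\{X_1\le J\}$, an event independent of the row.

Every box now has $b\le J$ in Lemma B.3, and $\sum_{k\le b}e_k\le(L+1)e_b$. So every box on which $F$ is nonconstant has a stump with squared correlation at least $c/L$.

By (A.5), the splits $\{X_j\ge k\}$ of the full box have score zero for $k\le J$. The remaining splits satisfy
$$
S_\beta\le4w_J^\beta u_J^2\le C\big(4^{1-\beta}(1+1/L)\big)^J\longrightarrow0\qquad(J\to\infty). \tag{A.7}
$$

**Step 2: the coordinate that draws the splits.** Let $\delta=1/(4N)$ for an integer $N\ge2$. Assign values $q_I$ to the dyadic intervals, starting from $q_{[0,1]}=1/2$. Call $I$ *alive* if $q_I\notin\{1/4,3/4\}$.

If $I$ is alive and has length $2^{-k}$, give its left half the value $q_I-(-1)^k\delta$ and its right half the value $q_I+(-1)^k\delta$. Otherwise both halves inherit $q_I$.

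For uniform $Z$, the successive values form a stopped simple random walk. Its limit $q(Z)$ satisfies $\mathbb E[q(Z)\mid Z\in I]=q_I$. Each step multiplies the expectation of $\cos(2\pi(q_I-1/2))$ by $\cos2\pi\delta$, and this cosine vanishes once the walk stops. Hence the alive intervals of length $2^{-k}$ have total length at least
$$
(\cos2\pi\delta)^k\ge e^{-4\pi^2\delta^2k}. \tag{A.8}
$$

Given $Z$, draw $(X_1,X_2,X_3)$ from Model I or II with $q=q(Z)$. Let $U$ be an independent uniform variable, and set
$$
\mathbf X=(X_1,X_2,X_3,Z,U),\qquad Y=F+\varepsilon U,\qquad\varepsilon>0 .
$$
Restricting $Z$ to any interval replaces $q$ by its average there, which lies in $[1/4,3/4]$. In any box, either $F$ or $\varepsilon U$ carries at least half of the variance. In the second case, the midpoint stump in $U$ has squared correlation at least $3/8$. Step 1 therefore gives
$$
\rho_{\mathcal M}^2\ge c/L\ \text{ in Model I},\qquad\rho_{\mathcal H}^2\ge c/L\ \text{ in Model II}. \tag{A.9}
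$$

**Step 3: population splits.** Parametrize a dyadic interval $I$ of length $2^{-k}$ by $x\in[0,1]$, and define
$$
\psi_I(x)=\frac{(-1)^{k+1}}{\delta}\int_0^x(q-q_I).
$$
This is a stopped version of the alternating Takagi function. It vanishes if $I$ is not alive. Otherwise,
$$
\psi_I(x)=\min(x,1-x)-\tfrac12\psi_{I'}(2x\bmod1),
$$
where $I'$ is the half of $I$ containing $x$. If the walk is truncated after finitely many steps, this recursion proves by induction that
$$
0\le\psi_I(x)\le\min(x,1-x). \tag{A.10}
$$
Dominated convergence removes the truncation. For alive $I$, we also have $\psi_I(1/2)=1/2$.

By (A.5), $\mathbb E[Y\mid Z]$ is affine in $q(Z)$ with slope $1-\eta\,\mathbb Eu_K$. This slope is $1$ in Model II, and lies in $[1/2,1]$ in Model I for large $L$. Let $\delta'$ be $\delta$ times the slope.

In an alive slab $\{Z\in I\}$, the split in $Z$ at position $x$ has score
$$
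\delta'^2\psi_I(x)^2(x(1-x))^{\beta-2}\le\sigma\,\frac{\min(x,1-x)}{\max(x,1-x)},\qquad\sigma:=4^{1-\beta}\delta'^2, \tag{A.11}
$$
with equality at $x=1/2$.

We choose the remaining parameters so that every split in another coordinate has score at most $\sigma/2$. In Model I, (A.6) allows $N=\lfloor cL\rfloor$. In Model II, (A.7) allows any $N\ge2$, provided $J$ is large enough. In both models we take $\varepsilon^2\le\sigma/2$. The distribution is now fixed.

**Step 4: empirical splits.** We use the relative Vapnik–Chervonenkis inequality [2, Theorem 5.1] for boxes in $\mathbb R^6$. With probability at least $1-1/n$, all such boxes $R$ satisfy
$$
|P_n(R)-P(R)|\le C\Big(\sqrt{P(R)\log n/n}+\log n/n\Big).
$$
Put $\ell=\log^2n/n$. Integrating over the level sets of $Y$ gives, uniformly over input boxes,
$$
|(P_n-P)1_{\mathrm t}|+|(P_n-P)(Y1_{\mathrm t})|=o(1)\max(P(\mathrm t),\ell). \tag{A.12}
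$$

Let $k_n$ be the largest integer with $2^{-k_n}\ge\log^3n/n$. We claim that, for every alive $I$ of length $2^{-k}\ge2^{-k_n}$, the tree $T_{\max}$ has a node $\{Z\in\hat I\}$ whose endpoints are within $\ell$ of those of $I$. This holds at the root. It suffices to show that such a node is split in $Z$ within $\ell$ of the midpoint $s_0$ of $I$.

By (A.12) and Lemma B.2, the empirical scores in $\hat I$ differ from the population scores in $I$ by $o(1)$, uniformly over $I$ and the split. By Step 3, the selected split is therefore in $Z$, at a threshold $\hat s$ with relative position $1/2+o(1)$.

Let the node contain $n'$ observations with mean response $\overline Y$. Let $\hat p(s)$ be the fraction of them with $Z_i\le s$. Summing over these observations, put
$$
\hat h(s)=\frac{(-1)^k}{n'}\sum_{Z_i\le s}(\overline Y-Y_i),\qquad\text{so that}\qquad\hat S_\beta=\hat h^2\,(\hat p(1-\hat p))^{\beta-2}.
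$$
At both $s_0$ and $\hat s$, we have $\hat p=1/2+o(1)$ and $\hat h=\delta'/2+o(1)$.

Suppose $|\hat s-s_0|>\ell$. Then $\hat\pi:=|\hat p(s_0)-\hat p(\hat s)|$ is positive by (A.12). By (A.10), $\psi_I(1/2)-\psi_I(x)\ge|x-1/2|$. So the population mean of $Y$ between $\hat s$ and $s_0$ differs from its mean on $I$ by at least $\delta'$, in the direction that increases $\hat h$ toward $s_0$. By (A.12), both empirical means are within $o(1)$ of these population means. Hence
$$
\hat h(s_0)-\hat h(\hat s)\ge(\delta'-o(1))\hat\pi .
$$
Moving from $\hat s$ to $s_0$ thus increases $\log\hat h^2$ by at least $(4-o(1))\hat\pi$. It changes $\log(\hat p(1-\hat p))$ by only $o(1)\hat\pi$. This contradicts the optimality of $\hat s$ and proves the claim.

**Step 5: the remaining error.** Consider the disjoint nodes $\hat I$ associated with the alive intervals of length $2^{-k_n}$. Each contains at most $3\log^3n$ observations. Any pruned subtree therefore divides each of them into at most $3\log^3n$ boxes.

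If such a box has relative probability $\pi$ within its node, then its side in $U$ has length at least $\pi$. The conditional variance of $Y$ in it is at least $\varepsilon^2\pi^2/12$. By convexity, $\sum\pi^3\ge(3\log^3n)^{-2}$ within each node. Together with (A.8), this shows that every $T\preceq T_{\max}$ has
$$
\mathcal E(\hat Y(T))\ge\frac{c\,\varepsilon^2e^{-4\pi^2\delta^2k_n}}{\log^6n}.
$$
Since $4\pi^2/\log2<60$, the error is at least $n^{-60\delta^2}$ for large $n$, also after rescaling $Y$.

For (a), take $L=\lfloor c/\rho^2\rfloor$ with the constant from (A.9). Then $\rho_{\mathcal M}\ge\rho$ and $\delta\le C\rho^2$. For (b), the bound (A.9) depends only on $\beta$, and we choose $N$ with $60\delta^2\le\gamma$. ∎

### Proof of Corollary 2

The lower bounds on $\gamma_\beta$ follow from Theorem 2.

For the general upper bound we use the linear example, as in [14]. Let $f$ be the average of $d_0=\lfloor\rho^{-2}\rfloor$ independent uniform coordinates. Corollary 1 gives $\rho_{\mathcal M}\ge\rho$. By the arithmetic–geometric mean inequality, a box of volume $w$ has $v\ge w^{2/d_0}/(12d_0)$. By convexity, every tree with at most $n$ leaves then has error at least $n^{-2/d_0}/(12d_0)$. Thus $\gamma_\beta(\rho)\le2/d_0\le4\rho^2$ for every $\beta$.

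Theorem 3(a) gives $\gamma_1(\rho)\le C\rho^4$ for small $\rho$. The bound $4\rho^2$ covers the other values after enlarging $C$. Theorem 3(b) gives the last assertion, since $\rho_{\mathcal M}\ge\rho_{\mathcal H}$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $0<\rho<\rho_{\mathcal M}$, and let $A$ be a box with $v(A)>0$. Let $W_A$ be a nonzero multiple of $f-\mu(A)$, and put $Q=\mathbb E[W_A^21_A]$. There is a nonnegative monotone function $G$ of one coordinate such that*
$$
\mathbb E[G^21_A]=1,\qquad|\mathbb E[W_AG1_A]|\ge\rho\sqrt{Q/2}.
$$
*The same holds if all expectations are conditional on a box containing $A$.*

*Proof.* Choose a monotone $g$ of one coordinate, centered on $A$, with $\mathbb E[g^21_A]=1$ and $|\mathbb E[W_Ag1_A]|\ge\rho\sqrt Q$. Its positive and negative parts are monotone, and their $L_2$ norms on $A$ sum to at most $\sqrt2$. One of these parts, after normalization, has the required property. ∎

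**Lemma B.2.** *Consider two splits, possibly under different measures, with responses in $[0,1]$. Let the first parent have mass $w>0$. Suppose corresponding daughters have masses that differ by at most $\zeta w$, and integrals of $Y$ that differ by at most $\zeta w$. Then the two scores differ by at most $C_\beta\zeta^{\min(\beta,1)/2}$.*

*Proof.* Scores lie in $[0,1]$, so we may assume $\zeta\le1/16$. The daughter proportions then differ by at most $C\zeta$.

If one proportion in the first split is at most $\sqrt\zeta$, both scores are at most $(C\sqrt\zeta)^\beta$. Otherwise, corresponding daughter means differ by at most $2\sqrt\zeta$, and the weights $(p(1-p))^\beta$ differ by at most $C_\beta\zeta^{\min(\beta,1)}$. ∎

**Lemma B.3.** *In the unconditioned construction of Step 1, let $\mathrm t=\prod_{j=1}^3[a_j,b_j]$ have integer endpoints in $[0,J+1]$, and suppose $\operatorname{Var}(F\mid\mathrm t)>0$. Put $a=\max_ja_j$ and $b=\min_jb_j$. The best stump in $\mathrm t$ has squared correlation with $F$ at least*

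1. *$c$, if $a\ge b$;*
2. *$c\,e_b/\sum_{k\le b}e_k$, if $a<b\le J$;*
3. *$c\,e_a/\sum_{k\le J}e_k$, if $1\le a<b=J+1$.*

*These cases cover all boxes except the full one.*

*Proof.* Let $\mu=\mathbb E[F\mid\mathrm t]$ and $h(E)=\mathbb E[(F-\mu)1_{E\cap\mathrm t}]$. Put $\Gamma=P(\mathrm t)S_1^*(\mathrm t)$ and $Q=P(\mathrm t)\operatorname{Var}(F\mid\mathrm t)$. The best squared correlation is $\Gamma/Q$, and every half-space satisfies
$$
|h(H)|\le\sqrt{\Gamma P(H\cap\mathrm t)}. \tag{B.1}
$$
The box meets only the levels $a-1,\dots,b$, and it contains the levels $a,\dots,b-1$ entirely. In particular,
$$
Q\le\mathbb E[V^21_{\mathrm t}]\le4\sum_{k\le\min(b,J)}e_k. \tag{B.2}
$$

*Boundary points.* At level $b$, the box forces some bit of $\xi$ to be zero. So at most two off-diagonal points of that level remain, one from each of the last two rows. The set $\mathrm t\cap\{X_j>b\}$ consists of those with $\xi_j=1$. Their bit vectors are distinct and nonzero, so each point is one of these sets or a difference of two nested ones.

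At level $a-1$, the same argument applies to the sets $\{X_j<a\}$, with the bits complemented. By (B.1), every off-diagonal point $\mathbf x\in\mathrm t$ at level $k\in\{a-1,b\}$ satisfies
$$
|h(\{\mathbf x\})|\le2\sqrt{\Gamma w_k}. \tag{B.3}
$$

*Case 1.* The box contains at most four such points and at most one diagonal point. Each has probability at least $cw_b$. Since $h(\mathrm t)=0$, (B.3) gives $|h|\le C\sqrt{\Gamma w_b}$ at the diagonal point as well. Hence
$$
Q=\sum_{\mathbf x\in\mathrm t}\frac{h(\{\mathbf x\})^2}{P(\{\mathbf x\})}\le C\Gamma .
$$

*Cases 2 and 3.* For $a\le k\le b$, let $E_k$ be $\mathrm t\cap\{X_1=k\}$ with the points in (B.3) removed. Let $M_k$ be the mean of $F$ on $E_k$, which is also the mean of $V$ there.

We have $P(E_k)\ge w_k/2$. Applying (B.1) to $\{X_1\ge k\}$ and $\{X_1\ge k+1\}$, and then (B.3), gives $|h(E_k)|\le C\sqrt{\Gamma w_k}$. Thus $|M_k-\mu|\le C\sqrt{\Gamma/w_k}$, and
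$$
\Gamma\ge c\,w_k(M_k-M_{k-1})^2\qquad(a<k\le b). \tag{B.4}
$$

Put $\kappa=(1-q)/4\in[1/16,3/16]$. We estimate the means using (A.5).

- If $b\le J$, then $E_b$ consists of half of level $b-1$, of mass $2w_b$, and the outcome $(K,\xi)=(b,000)$, of mass $\kappa w_b$. Hence $u_b/33\le M_b\le(\kappa/2+0.002)u_b$.
- If $a\ge1$, then $E_a$ consists of half of level $a$, of mass $w_a/2$, and the outcome $(a-1,111)$, of mass $4\kappa w_a$. Hence $M_a\ge\frac{8\kappa}{1+8\kappa}u_{a-1}\ge3.2\,\kappa\,u_{a-1}$.
- Every other $E_k$ is a union of half-levels, so $0\le M_k\le10^{-3}u_{\min(k,J)}$.

In case 2, suppose first that $b-1=a\ge1$. Since $u_{b-2}\ge u_b/4.41$, we have $M_{b-1}\ge0.72\kappa u_b$. Therefore
$$
M_{b-1}-M_b\ge(0.22\kappa-0.002)u_b\ge0.01u_b .
$$
Otherwise $M_b-M_{b-1}\ge(1/33-0.001)u_b$. In both situations, (B.4) gives $\Gamma\ge ce_b$.

In case 3, $M_a\ge0.09u_a$ and $M_{a+1}\le0.0021u_a$, so (B.4) gives $\Gamma\ge ce_a$. Combining these bounds with (B.2) finishes the proof. ∎
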